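# Distribution-free analysis of the AESA algorithm for exact nearest-neighbor search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many distances must be evaluated to find, with certainty, the $k$ nearest neighbors of a test point among $n$ training points whose mutual distances are known. In 1986 Vidal introduced the AESA algorithm for this task and observed experimentally that its average number of evaluations does not grow with $n$. We prove this. In any $d$-dimensional normed space, the best-first form of AESA makes at most $22\cdot 29^d\,k$ evaluations in expectation, for every $n$ and every distribution. In Euclidean space this is optimal up to the base of the exponential. The proof reads AESA as a two-sided Piyavskii–Shubert algorithm and sums the resulting packing bound over all leave-one-out test points.

## 1 Introduction

Let $(M,\rho)$ be a separable metric space, let $x_1,\dots,x_n\in M$ be training points (repetitions are allowed), and let $q\in M$ be a test point. Fix $1\le k\le n$. The $k$-nearest-neighbor rule needs the $k$ training points that minimize
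$$f:=\rho(q,\cdot).$$
When $\rho$ is expensive to compute, the natural cost of a prediction is the number of evaluations of $f$. We ask how this number depends on $n$.

### 1.1 Setting: black-box nearest-neighbor search with certificates

Our main result makes no assumption on the distribution of the data. It uses one property of the space. Call $C\subset M$ a *cone with apex* $o\in M$ if
$$\rho(x,y)\le \rho(o,y)-\tfrac67\,\rho(o,x)\qquad\text{for all }x,y\in C\text{ with }\rho(o,x)\le\rho(o,y).\tag{1}$$

**Assumption 1.1 (Finitely many directions).** There is an integer $\kappa$ such that, for every $o\in M$, the space $M$ is a union of $\kappa$ cones with apex $o$.

The assumption holds with $\kappa=29^d$ in every $d$-dimensional normed space. It holds with the same $\kappa$ on every complete $d$-dimensional Riemannian manifold of nonnegative curvature, such as a sphere with the angular distance (Proposition A.1). The learner does not know $\kappa$, or even that the assumption holds.

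**Search protocol.** The learner is given the matrix $(\rho(x_i,x_j))_{i,j}$ and nothing else. In round $t=1,2,\dots$, it

1. picks an index $i_t$ not picked before, and we write $y_t:=x_{i_t}$;
2. observes $f(y_t)$;
3. either continues, or stops and outputs $k$ of the evaluated indices.

The number of rounds is denoted by $\tau$. An algorithm, possibly randomized, is *certified* if its output is always a set of $k$ nearest neighbors, in every metric space and for every test point. Ties may be resolved in any way. The geometry of $M$ may thus affect the cost of a certified algorithm, but never its correctness. This rules out, for example, locating $q$ by Euclidean trilateration.

**The AESA algorithm.** The Approximating and Eliminating Search Algorithm of Vidal [21, 22] maintains the proxy
$$\widehat f_t(x):=\max_{s\le t}\,\bigl|f(y_s)-\rho(y_s,x)\bigr|,$$
which is at most $f(x)$ by the triangle inequality. In its best-first form [22], it evaluates the remaining training point with the smallest proxy, until the proxy shows that no remaining point can improve the answer. By "AESA" we mean this form. The earlier selection rule of [21] is treated in Section 4.1.

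Without the absolute value, $\widehat f_t$ is the Piyavskii–Shubert proxy for minimizing the 1-Lipschitz function $f$. Bouttier, Cesari, Ducoffe and Gerchinovitz [2] analyzed that algorithm through one observation: after a $\Delta$-suboptimal point is evaluated, all later evaluations stay $\Delta$ away from it. This observation is our starting point.

**Open question.** The title of [21] announces "(approximately) constant average time", on the evidence of experiments. AESA has since been the standard baseline for the number of distance evaluations [10, 14], and its constant average cost is still reported as an experimental fact [4, 11]. We know of no proof, even for uniform data in a square. The closest theorem, due to Faragó, Linder and Lugosi [8], is asymptotic, requires a regular distribution, and concerns a different algorithm that is supplied with a suitable set of reference points.

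Some averaging is necessary. If $q$ is the center of a circle and the training points are distinct points of a short arc, then AESA evaluates all $n$ of them.

### 1.2 Outline of the paper and main contributions

Section 2 states the algorithm. Our results are the following.

- **Constant average cost (Sections 3.1 and 3.2).** Under Assumption 1.1, if the test and training points are exchangeable, then $\mathbb E\tau\le 22\kappa k$ for every $n$ (Theorem 3.7). The distribution may have atoms, heavy tails or fractal support.
- **Optimality (Section 3.3).** In Euclidean space, every certified algorithm needs $2^{\Omega(d)}k$ evaluations on average for some distribution. For large $n$, the distribution-free complexity is therefore $2^{\Theta(d)}k$, and AESA attains it.
- **Doubling spaces (Section 3.4).** Low intrinsic dimension alone does not give constant cost. For $k=1$, AESA needs $O(\log n)$ evaluations under a doubling measure. In a doubling metric it needs a number logarithmic in the spread, which can be of order $n$. No certified algorithm improves either order in general.
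- **Robustness (Section 4).** The 1986 selection rule also has constant average cost, for doubling distributions on normed spaces. For approximate search in normed spaces, AESA has constant cost on every input.

Earlier work is discussed in Section 5. Standard facts and the proofs for Sections 3.4 and 4 are in the appendix.

### 1.3 Recurring notation

Let $r$ be the $k$-th smallest of $f(x_1),\dots,f(x_n)$, counted with multiplicity. The *gap* of $x\in M$ is $\Delta(x):=f(x)-r$. The open ball with center $x$ and radius $h$ is $B(x,h)$.

A *greedy order* of a finite set $Z\subset M$ starts at any point and repeatedly appends a point farthest from those already listed [12]. The *insertion radius* $\lambda(p)>0$ is the distance from $p$ to the points listed before it, with $\lambda=\infty$ for the first point. We use two standard properties (Lemma A.2).

- **(G1)** Distinct $p,p'\in Z$ satisfy $\rho(p,p')\ge\min\{\lambda(p),\lambda(p')\}$.
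- **(G2)** For all $x\in Z$ and $h>0$, some $p\in Z$ has $\lambda(p)\ge h$ and $\rho(x,p)<h$.

Greedy orders appear only in the analysis.

## 2 The AESA algorithm

> **Algorithm 1: AESA for $k$ nearest neighbors**
>
> **Input:** the matrix $(\rho(x_i,x_j))_{i,j}$, the integer $k$, and any first index $i_1$.
>
> For $t=1,2,\dots$:
> 1. Evaluate $f(y_t)$ and update $\widehat f_t$.
> 2. Let $\widehat r_t$ be the $k$-th smallest of $f(y_1),\dots,f(y_t)$, or $+\infty$ if $t<k$.
> 3. If $\widehat f_t(x_i)\ge\widehat r_t$ for every unevaluated $i$, stop and output $k$ evaluated indices with the smallest values.
> 4. Otherwise, let $i_{t+1}$ minimize $\widehat f_t(x_i)$ over the unevaluated indices $i$.

The algorithm is certified because $\widehat f_t\le f$. It is usually described as *eliminating* $i$ once $\widehat f_t(x_i)\ge\widehat r_t$. The two descriptions agree, since $\widehat f_t$ is nondecreasing and $\widehat r_t$ is nonincreasing in $t$. Our bounds hold for any measurable, possibly randomized, way of choosing $i_1$ and breaking ties.

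As in Vidal's claim, we count only distance evaluations. AESA also stores $O(n^2)$ numbers and performs $O(n)$ arithmetic operations per round.

## 3 Complexity bounds

The peeling argument of [2] bounds $\tau$ by a sum of packing numbers, one for each dyadic range of the gap. Two difficulties separate such a sum from a constant. There can be many scales above $r$, and we handle these using the absolute value in the proxy. The scales below $r$ can contribute as much as $n$ for a given test point, and we handle these by showing that few test points can be expensive at the same place.

### 3.1 Useful lemmas

The first three lemmas hold in every metric space.

**Lemma 3.1.** *For all $s<t\le\tau$, Algorithm 1 satisfies*
$$\bigl|f(y_s)-\rho(y_s,y_t)\bigr|\le r.$$
*The inequality is strict if at least $k$ of the values $f(y_1),\dots,f(y_{t-1})$ are at most $r$.*

*Proof.* The left-hand side is at most $\widehat f_{t-1}(y_t)$. If at least $k$ earlier values are at most $r$, then $\widehat r_{t-1}\le r$. The algorithm did not stop in round $t-1$, so $\widehat f_{t-1}(y_t)<r$.

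Otherwise some unevaluated index $i$ has $f(x_i)\le r$, and $\widehat f_{t-1}(y_t)\le\widehat f_{t-1}(x_i)\le f(x_i)\le r$. ∎

Call round $t$ *essential* if $f(y_t)<r$, or if it is one of the first $k$ rounds with $f(y_t)\le r$. There are at most $2k-1$ essential rounds. Call the other rounds *surplus*, and let $T\subset M$ be the set of points evaluated in them. Every $y\in T$ has $\Delta(y)\ge0$.

The next lemma is the separation property of [2, Lemma 3.3] in a symmetric form.

**Lemma 3.2.** *If $s<t$ are surplus rounds, then $y_s\ne y_t$ and*
$$\rho(y_s,y_t)\ge\tfrac13\bigl(\Delta(y_s)+\Delta(y_t)\bigr).$$
*In particular, $\tau\le 2k-1+|T|$.*

*Proof.* Lemma 3.1 gives $\Delta(y_s)\le\rho(y_s,y_t)$. Since $f$ is 1-Lipschitz,
$$\Delta(y_t)\le\Delta(y_s)+\rho(y_s,y_t)\le2\rho(y_s,y_t).$$
Adding the two bounds proves the inequality.

Suppose that $y_s=y_t$. Then the inequality forces $f(y_t)=r$. Round $t$ is surplus, so at least $k$ earlier values are at most $r$. The strict case of Lemma 3.1 gives $f(y_s)<r$, a contradiction. ∎

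We now charge each surplus evaluation to its own point of a greedy order. This converts a packing that depends on $q$ into a count in a structure that many test points can share.

**Lemma 3.3.** *Let $Z\subset M$ be a greedily ordered finite set containing the training points. There is an injective map $\pi:T\to Z$ such that, for each $y\in T$, the point $p=\pi(y)$ satisfies*
$$\rho(y,p)\le\tfrac13\Delta(y)\qquad\text{and}\qquad 0\le\Delta(p)<4\lambda(p).$$

*Proof.* If $\Delta(y)=0$, set $\pi(y)=y$. Otherwise apply (G2) with $h=\Delta(y)/3$ to obtain $p=\pi(y)$ with $\rho(y,p)<h\le\lambda(p)$. Then $2h<\Delta(p)<4h\le4\lambda(p)$.

Suppose that $\pi(y)=\pi(y')$ with $y\neq y'$. The two gaps cannot both vanish. The triangle inequality through the common image therefore gives the strict bound $\rho(y,y')<\frac13(\Delta(y)+\Delta(y'))$, which contradicts Lemma 3.2. ∎

The remaining two lemmas use cones. The first controls all large scales at once.

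**Lemma 3.4.** *Suppose that Assumption 1.1 holds. Let $b\ge0$, and let $y_1,\dots,y_m\in M$ be any sequence with $|f(y_s)-\rho(y_s,y_t)|\le b$ for all $s<t$. Then at most $3\kappa$ indices $t$ satisfy $f(y_t)>2b$.*

*Proof.* Take $s<t$ such that $y_s$ and $y_t$ lie in the same cone with apex $q$, and such that $a=f(y_s)$ and $a'=f(y_t)$ both exceed $2b$.

If $a'\le a$, then (1) gives $a-b\le\rho(y_s,y_t)\le a-\frac67a'$. Hence $a'\le\frac76b$, which is impossible. So $a'>a$, and (1) gives $a-b\le a'-\frac67a$. Moreover $a'\le a+\rho(y_s,y_t)\le2a+b$. Thus
$$\tfrac{13}7a-b\le a'\le2a+b.\tag{2}$$

Suppose that one cone contains four such terms, with values $a_1,\dots,a_4$ in order of appearance. Since $b<a_1/2$, the lower bound in (2) gives successively
$$a_2>\tfrac{19}{14}a_1,\qquad a_3>2a_1,\qquad a_4>3a_1.$$
The upper bound in (2) gives $a_4<\frac52a_1$, a contradiction. ∎

The second extends Stone's lemma [20], which says that a point is among the $k$ nearest neighbors of only $O(k)$ others. We need the same conclusion for points that miss by an additive margin.

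**Lemma 3.5.** *Suppose that Assumption 1.1 holds. Let $x_0,\dots,x_n\in M$, and let $r_j$ be the $k$-th smallest of $(\rho(x_j,x_i))_{i\ne j}$. For every $p\in M$ and $h\in(0,\infty)$,*
$$\bigl|\{j:\ h\le r_j\ \text{ and }\ \rho(p,x_j)<r_j+4h\}\bigr|\le15\kappa k.$$

*Proof.* Write $a_j=\rho(p,x_j)$. Split the indices being counted into at most $15\kappa$ groups. The group of $j$ is determined by a cone with apex $p$ containing $x_j$, and by which of the 15 intervals
$$[0,\tfrac h3),\ [\tfrac h3,\tfrac{2h}3),\ \dots,\ [\tfrac{13h}3,\tfrac{14h}3),\ [\tfrac{14h}3,\infty)$$
contains $a_j$.

Fix a nonempty group. Let $j$ maximize $a_j$ in it, and let $i$ be another member. If the interval is bounded, (1) gives
$$\rho(x_i,x_j)\le(a_j-a_i)+\tfrac17a_i<\tfrac h3+\tfrac{2h}3\le r_j.$$
If it is unbounded, (1) gives
$$\rho(x_i,x_j)\le a_j-\tfrac67a_i\le a_j-4h<r_j.$$
By the definition of $r_j$, at most $k-1$ indices $i\neq j$ satisfy $\rho(x_i,x_j)<r_j$. So the group has at most $k$ members. ∎

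### 3.2 Upper bounds

We first bound the cost of a single test point.

**Theorem 3.6.** *Let $Z\subset M$ be a greedily ordered finite set containing the training points. In any metric space, Algorithm 1 satisfies*
$$\tau\le2k-1+\bigl|\{p\in Z:\ 0\le\Delta(p)<4\lambda(p)\}\bigr|.\tag{3}$$
*Under Assumption 1.1, it also satisfies*
$$\tau\le2k-1+5\kappa+\bigl|\{p\in Z:\ \lambda(p)\le r\ \text{ and }\ \rho(q,p)<r+4\lambda(p)\}\bigr|.\tag{4}$$

The count in (3) plays the role of the sum of packing numbers in [2]. In (4), all scales above $r$ have been replaced by the constant $5\kappa$.

*Proof.* Lemmas 3.2 and 3.3 give (3). For (4), we divide $T$ into three parts.

First, at most $3\kappa$ points $y\in T$ have $f(y)>2r$, by Lemma 3.1 and Lemma 3.4 with $b=r$.

Second, consider the points $y\in T$ with $f(y)\le2r$ and $\lambda(\pi(y))>r$. By Lemma 3.3, their images $p=\pi(y)$ satisfy $r\le f(p)\le\frac73r$. By (G1), these images are more than $r$ apart. If two of them lie in one cone with apex $q$, and $f(p)\le f(p')$, then
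$$r<\rho(p,p')\le f(p')-f(p)+\tfrac17f(p)\le f(p')-f(p)+\tfrac13r.$$
Their values therefore differ by more than $\frac23r$. All values lie in an interval of length $\frac43r$, so each cone contains at most two images. This part has at most $2\kappa$ points.

Every remaining $y\in T$ has $\lambda(\pi(y))\le r$. These points are mapped injectively by $\pi$ into the set counted in (4). Lemma 3.2 concludes the proof. ∎

Our main result follows by summing (4) over test points.

**Theorem 3.7.** *Suppose that Assumption 1.1 holds.*

*(a) Let $x_0,\dots,x_n$ be arbitrary points of $M$. Let $\tau_j$ be the length of any run of Algorithm 1 with test point $x_j$ and training points $(x_i)_{i\ne j}$. Then*
$$\frac1{n+1}\sum_{j=0}^n\tau_j\le22\kappa k.$$

*(b) Let $(X_0,\dots,X_n)$ be exchangeable, for instance i.i.d. from any distribution on $M$. With test point $X_0$ and training points $X_1,\dots,X_n$,*
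$$\mathbb E\tau\le22\kappa k.$$
*In particular, $\mathbb E\tau\le22\cdot29^d\,k$ in every $d$-dimensional normed space.*

Part (a) involves no probability. It applies to any fixed data set from which a test point is held out uniformly at random.

*Proof.* Let $Z$ be the set of distinct points among $x_0,\dots,x_n$. Fix one greedy order of $Z$ and use it for all $n+1$ runs. Define $r_j$ as in Lemma 3.5. Summing (4) over $j$ and exchanging the order of summation gives
$$\sum_{j=0}^n\tau_j\le(n+1)(2k-1+5\kappa)+\sum_{p\in Z}\bigl|\{j:\ \lambda(p)\le r_j\ \text{ and }\ \rho(x_j,p)<r_j+4\lambda(p)\}\bigr|.$$
The term with $\lambda(p)=\infty$ is zero. Every other term is at most $15\kappa k$, by Lemma 3.5 with $h=\lambda(p)$. Since $|Z|\le n+1$, the average of the $\tau_j$ is at most
$$2k-1+5\kappa+15\kappa k\le22\kappa k.$$

For (b), apply (a) to the sample. By exchangeability, every $\tau_j$ has the law of $\tau$, so it suffices to take expectations. The value of $\kappa$ for normed spaces comes from Proposition A.1. ∎

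### 3.3 Optimality

The proxy contains all the information that a certified algorithm can use to discard a point. This fact is known (see [14, Lemma 1]). We include a proof for our setting.

**Lemma 3.8.** *When a certified algorithm stops, every unevaluated index $i$ satisfies $\widehat f_\tau(x_i)\ge r$.*

*Proof.* Suppose that $\widehat f_\tau(x_i)<r$. On $A=\{y_1,\dots,y_\tau,x_i\}$, define $g(y_s)=f(y_s)$ and $g(x_i)=\widehat f_\tau(x_i)$. These definitions agree if $x_i$ coincides with some $y_s$. We have
$$|f(y_s)-\rho(y_s,x_i)|\le g(x_i)\le f(x_i)\le f(y_s)+\rho(y_s,x_i).$$
It follows that, for all $a,a'\in A$,
$$|g(a)-g(a')|\le\rho(a,a')\le g(a)+g(a').$$
Extend $g$ to all training points by $g(x)=\min_{a\in A}\{g(a)+\rho(a,x)\}$. Both inequalities persist, by the triangle inequality.

Hence $g$ is the distance function of a point $q'$ in a metric space containing the training points. If $g$ vanishes at a training point, then $q'$ is that point. With the same random choices, the algorithm receives the same answers on $q'$ and returns the same indices. One of these is at distance at least $r$ from $q'$, while the omitted index $i$ is strictly closer. The algorithm is therefore not certified. ∎

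**Theorem 3.9.** *Let $d\ge4$, $m=\lceil(2/\sqrt3)^{d-2}\rceil$ and $n\ge mk$. There is a distribution on Euclidean $\mathbb R^d$ such that, for i.i.d. test and training points, every certified algorithm has*
$$\mathbb E\tau\ge mk/8.$$

Thus the exponential factor in Theorem 3.7 is necessary, and it must multiply $k$.

*Proof.* There are unit vectors $u_1,\dots,u_m\in\mathbb R^{d-2}$ at pairwise distances greater than 1. To see this, take a largest such family. The caps $\{u:\langle u,u_i\rangle\ge\frac12\}$ cover the unit sphere. The solid sector over each cap lies in the closed ball with center $u_i/2$ and radius $\sqrt3/2$. Comparing volumes shows that the family has at least $(2/\sqrt3)^{d-2}$ members.

Choose $\delta\in(0,\frac12)$ so small that
$$R:=\sqrt{1+\delta^2}<\min_{i\ne j}\|u_i-u_j\|-2\delta.$$
In $\mathbb R^{d-2}\times\mathbb R^2$, let
$$U_i=\{(u,0):\|u\|=1,\ \|u-u_i\|\le\delta\},\qquad\Gamma=\{(0,v):\|v\|=\delta\}.$$
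Every point of $\Gamma$ is at distance exactly $R$ from every point of every $U_i$. Spread mass $k/(2n)$ uniformly on each $U_i$. Spread the remaining mass, which is at least $\frac12$, uniformly on $\Gamma$. Almost surely, all $n+1$ sampled points are distinct.

Suppose that $q\in U_i$ and that fewer than $k$ training points lie in $U_i$. Then $r\ge R$. Let $x\in\Gamma$ be a training point, and let $y$ be any other training point.

- If $y$ lies in some $U_j$, then $\rho(y,x)=R$ and $0<f(y)\le2<2R$.
- If $y\in\Gamma$, then $f(y)=R$ and $0<\rho(y,x)\le2\delta<2R$.

In both cases $|f(y)-\rho(y,x)|<R\le r$. By Lemma 3.8, every training point in $\Gamma$ must be evaluated. Summing over the $m$ sets $U_i$ and the $n$ training indices,
$$\mathbb E\tau\ge m\cdot\frac k{2n}\cdot n\cdot\frac12\cdot\mathbb P\Bigl(\mathrm{Bin}\bigl(n-1,\tfrac k{2n}\bigr)<k\Bigr)\ge\frac{mk}8.$$
The last step is Markov's inequality. ∎

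This cost is incurred on an event of probability at most $mk/(2n)$. By Hölder's inequality, no moment of $\tau$ of order greater than one has a distribution-free bound independent of $n$.

### 3.4 Doubling spaces and an integral bound

We now drop Assumption 1.1 and consider the two usual notions of low intrinsic dimension. The proofs are in Appendix B.

A probability measure $\mu$ is *$D$-doubling at $x$* if $\mu(B(x,2h))\le D\mu(B(x,h))$ for all $h>0$. For such measures, the disjoint balls supplied by Lemma 3.2 turn the count of evaluations into an integral, as volumes do in [2].

**Theorem 3.10.** *(a) Let $\mu$ be atomless and $D$-doubling at every point of its support. Let $q$ be in the support, and let $X_1,\dots,X_n$ be i.i.d. from $\mu$, with $n>k$. Almost surely, Algorithm 1 satisfies*
$$\tau\le\bigl|\{i:f(X_i)\le2r\}\bigr|+D^4\int_{\{f>r\}}\frac{\mathrm d\mu(z)}{\mu\bigl(B(q,f(z))\bigr)}.$$
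*Consequently, $\mathbb E\tau\le D^2k+D^5\bigl(1+\ln(n/k)\bigr)$.*

*(b) There is such a measure, with $D=2$, for which every certified algorithm has $\mathbb E\tau\ge\frac12(\log_2n-1)$ when $k=1$ and $q\sim\mu$ is independent of the training points.*

A metric space is *$\Lambda$-doubling* if every closed ball is covered by $\Lambda$ closed balls of half the radius. The *spread* $\Upsilon$ of a finite set is the ratio of its largest distance to its smallest nonzero distance, with $\Upsilon=1$ for a single point.

**Theorem 3.11.** *(a) Let $M$ be $\Lambda$-doubling, and let $(X_0,\dots,X_n)$ be exchangeable, with spread $\Upsilon$. With test point $X_0$, Algorithm 1 satisfies*
$$\mathbb E\tau\le4\Lambda^5k\,\mathbb E[1+\log_2\Upsilon].$$

*(b) There is a 2-doubling space with the following property. For every $n\ge2$, some distribution supported on a set of spread at most $2^n$ forces every certified algorithm to have $\mathbb E\tau\ge(n-1)/14$, for $k=1$ and i.i.d. points.*

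The metric in (b) is within a factor 2 of the metric of a subset of the real line. So Theorem 3.7 does not extend to spaces that merely embed in $\mathbb R^d$ with bounded distortion.

## 4 Robustness

We now vary the selection rule and the assumption on the test point. Throughout this section $k=1$. The proofs are in Appendix C.

### 4.1 The 1986 selection rule

After round $t$, call an unevaluated index $i$ a *candidate* if $\widehat f_t(x_i)<\widehat r_t$. The original algorithm [21] stops when no candidate remains. Otherwise it evaluates a candidate minimizing
$$\sum_{s\le t}\bigl|f(y_s)-\rho(y_s,x_i)\bigr|.$$
The proof of Lemma 3.1 does not apply to this rule, but Lemma 3.4 can still be used.

**Theorem 4.1.** *Under Assumption 1.1, the 1986 algorithm satisfies*
$$\tau\le3\kappa+\bigl|\{i:f(x_i)\le18\kappa r\}\bigr|.$$
*Suppose in addition that the $n\ge2$ training points are i.i.d. from an atomless measure that is $D$-doubling at $q$. Then*
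$$\mathbb E\tau\le3\kappa+D^{1+\lceil\log_2(18\kappa)\rceil}.$$

A density on a convex body in $\mathbb R^d$ with values in $[c_1,c_2]$, where $c_1>0$, is $(2^dc_2/c_1)$-doubling at every point of the body. This follows by shrinking the body by a factor 2 about that point. Vidal's claim therefore holds for his original rule under all such distributions, including the uniform distribution on a cube.

For an arbitrary density, Lebesgue's differentiation theorem gives a finite $D$ at $\mu$-almost every $q$. At these test points the expected cost is again bounded in $n$. We do not know whether the 1986 rule has a distribution-free bound.

### 4.2 Arbitrary test points

Exchangeability is unnecessary if an approximate answer suffices. Fix $\varepsilon>0$, and stop Algorithm 1 as soon as $(1+\varepsilon)\widehat f_t(x_i)\ge\widehat r_t$ for all unevaluated $i$.

**Theorem 4.2.** *In every metric space, this algorithm outputs a point at distance at most $(1+\varepsilon)r$ from $q$. In a $d$-dimensional normed space, for all training points and every test point,*
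$$\tau\le3\cdot29^d+(5+4/\varepsilon)^d.$$

## 5 Related works

**Known results on AESA.** Vidal introduced the algorithm in [21] and gave its best-first formulation in [22]. Later variants reduce the memory [19] or change the selection rule [10], and their average costs were assessed experimentally. Hetland [14] characterized the optimal cost of a given range query as a minimum dominating set. He also noted a logarithmic bound in a model where eliminations are independent events. Neither result bounds the cost of AESA on random points of a normed space.

**Constant cost with fixed reference points.** Faragó, Linder and Lugosi [8] proved an asymptotically constant expected cost for an algorithm with a fixed *basis*. This is a set of reference points whose distances determine all other distances up to known constant factors. They also assume that the mass of small balls scales as a power of the radius. Their algorithm uses linear memory and allows some non-metric dissimilarities. Theorem 3.7 needs neither a basis nor a regular distribution, and it holds for every $n$ and $k$.

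**Bounds for other black-box algorithms.** Karger and Ruhl [16] and Beygelzimer, Kakade and Langford [1] obtain $O(\log n)$ search under bounded growth. Krauthgamer and Lee [18] treat approximate search in doubling metrics. Clarkson [6, 7] studied exchangeable test points, with bounds that depend on the spread. The upper bounds of Section 3.4 show that AESA attains rates of these familiar kinds without being designed for them.

Kerber and Nigmetov [17] use the same triangle-inequality bounds as AESA, with a random evaluation order. They obtain $O(\log n)$ expected evaluations for $(1+\varepsilon)$-approximate search in doubling spaces. In normed spaces, Theorem 4.2 replaces this by a deterministic constant.

**Relationship with Bouttier et al. [2].** The separation of evaluations at the scale of their gaps comes from [2], as does the idea of converting separation into packing and integral bounds. Their results concern one objective function at a time. The additions here are Lemma 3.4, which uses the second side of the proxy, and the summation over $n+1$ objective functions through Lemmas 3.3 and 3.5.

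**Other ingredients.** Lemma 3.1 expresses the known range-optimality of best-first search [15]. Cone coverings entered nearest-neighbor theory with Stone [20], and Assumption 1.1 is a variant of Federer's directionally limited metrics [9]. Callahan and Kosaraju [3] combine cones with a linear-size decomposition to compute all nearest neighbors from coordinates. Their amortization is the closest precedent we know for our double counting. Greedy orders are due to Gonzalez [12], and were used as hierarchies of nets in [7, 13].

## Appendix A. Standard facts about cones and greedy orders

**Proposition A.1.** *Assumption 1.1 holds:*

1. *with $\kappa=29^d$, in a $d$-dimensional normed space;*
2. *with $\kappa=N\cdot29^{d+1}$, in a union of $N$ affine subspaces of dimension $d$ of any normed space;*
3. *with $\kappa=29^d$, in a complete connected $d$-dimensional Riemannian manifold of nonnegative sectional curvature.*

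*Proof.* (1) Take a maximal $\frac1{14}$-separated subset of the unit sphere. Comparing the volumes of balls of radius $\frac1{28}$ and $1+\frac1{28}$ shows that it has at most $29^d$ points. So the sphere is covered by $29^d$ sets of diameter at most $\frac17$. If $u,v$ lie in one such set $V$ and $0\le a\le b$, then
$$\|au-bv\|\le(b-a)+a\|u-v\|\le b-\tfrac67a.$$
Hence $\{o+au:a\ge0,\ u\in V\}$ is a cone with apex $o$.

(2) Apply (1) in the affine span of $o$ and each subspace, and intersect the resulting cones with $M$.

(3) Toponogov's hinge theorem [5, Chapter 2] gives the following. If $x,y$ are reached from $o$ by minimizing geodesics of lengths $a,b$ with unit initial velocities $u,v$, then $\rho(x,y)\le\|au-bv\|$ in the tangent space at $o$. Choose one minimizing geodesic to each point, and apply (1) in that tangent space. ∎

**Lemma A.2.** *Every greedy order satisfies (G1) and (G2).*

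*Proof.* If $p'$ comes after $p$, then $\rho(p,p')\ge\lambda(p')$, which proves (G1).

Insertion radii are nonincreasing along the order, so the points with $\lambda\ge h$ form a nonempty prefix. If this prefix is all of $Z$, take $p=x$. Otherwise the next point is a farthest point from the prefix, and its distance to the prefix is less than $h$. This proves (G2). ∎

## Appendix B. Missing proofs of Section 3.4

Write $F(h)=\mu(B(q,h))$.

**Lemma B.1.** *Let $X_1,\dots,X_n$ be i.i.d. from an atomless $\mu$ that is $D$-doubling at $q$, with $n>k$. For every integer $m\ge0$,*
$$\mathbb E\bigl|\{i:f(X_i)\le2^mr\}\bigr|\le D^{m+1}k.$$

*Proof.* Let $r^{(i)}\ge r$ be the $k$-th smallest of $(f(X_j))_{j\ne i}$. It is independent of $X_i$ and almost surely positive. Therefore
$$\mathbb P\bigl(f(X_i)\le2^mr\bigr)\le\mathbb EF\bigl(2^{m+1}r^{(i)}\bigr)\le D^{m+1}\,\mathbb P\bigl(f(X_i)<r^{(i)}\bigr).$$
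At most $k$ indices satisfy $f(X_i)<r^{(i)}$. Indeed, among any $k+1$ indices, one with the largest value has $r^{(i)}\le f(X_i)$. Summing over $i$ concludes the proof. ∎

*Proof of Theorem 3.10(a).* Almost surely, all training points lie in the support of $\mu$. The rounds with $f(y_t)\le2r$ are counted by the first term of the bound. All other rounds are surplus.

Let $y\in T$ have $a=f(y)>2r$, and put $B_y=B(y,a/6)$. Since $\Delta(y)>a/2$, Lemma 3.2 shows that these balls are pairwise disjoint. Each $z\in B_y$ satisfies $r<f(z)<\frac76a$. Hence $B(q,f(z))\subset B(y,\frac{16}6a)$, and
$$F(f(z))\le D^4\mu(B_y).$$
Thus $\int_{B_y}\mathrm d\mu/F(f)\ge D^{-4}$. Summing over $y$ proves the integral bound.

We now take expectations. The first term contributes at most $D^2k$, by Lemma B.1. The event $r<f(z)$ requires $k$ training points in $B(q,f(z))$. By Markov's inequality, its probability is at most $\min\{1,nF(f(z))/k\}$. The expected integral is therefore at most
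$$I:=\int\min\Bigl\{\frac1{F(f(z))},\frac nk\Bigr\}\,\mathrm d\mu(z).$$
Let $G(h)=\mu(f\le h)$. For $h>0$ we have $G(h)\le F(2h)\le DF(h)$. Since $G$ is the distribution function of $f$ under $\mu$, we also have $\mu(G(f)\le v)\le v$ for all $v\ge0$. It follows that $\mu(F(f)\le u)\le Du$. Consequently,
$$I=\int_0^{n/k}\mu\bigl(1/F(f)>w\bigr)\,\mathrm dw\le1+\int_1^{n/k}\frac Dw\,\mathrm dw=1+D\ln\frac nk.$$
Multiplying by $D^4$ gives the claim. ∎

*Proof of Theorem 3.10(b).* Take $M=\{0,1\}^{\mathbb N}$ with the uniform product measure. Let $\rho(x,y)=2^{-\ell(x,y)}$, where $\ell(x,y)\ge1$ is the first position at which $x$ and $y$ differ. Balls are cylinders, and the measure is 2-doubling everywhere.

Set $L_0=0$ and $L_t=\max_{s\le t}\ell(q,y_s)$. Condition on the training points, the random choices of the algorithm, and the first $t$ answers. The first $L_t$ bits of $q$ are then determined, and its other bits are independent and uniform. The increment $L_{t+1}-L_t$ is zero if $y_{t+1}$ disagrees with the known bits. Otherwise it is geometric with mean 2. Hence
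$$\mathbb EL_\tau=\sum_{t\ge0}\mathbb E\bigl[(L_{t+1}-L_t)\mathbf 1\{\tau>t\}\bigr]\le2\,\mathbb E\tau.$$

A nearest neighbor must be evaluated, so $L_\tau=\max_i\ell(q,X_i)$. Thus $\mathbb P(L_\tau\le m)=(1-2^{-m})^n\le e^{-n2^{-m}}$, and
$$\mathbb EL_\tau\ge\sum_{m=0}^{\lfloor\log_2n\rfloor}\bigl(1-e^{-n2^{-m}}\bigr)\ge\log_2n-\sum_{j\ge0}e^{-2^j}\ge\log_2n-1.\qquad∎$$

*Proof of Theorem 3.11(a).* We use the leave-one-out notation from the proof of Theorem 3.7. By (3), $\sum_j\tau_j$ is at most $(2k-1)(n+1)$ plus the number of pairs $(j,p)$ with
$$\rho(x_j,p)<r_j+4\lambda(p).$$
The first point of the greedy order accounts for $n+1$ pairs.

For any other pair, $H=\max\{r_j,\lambda(p)\}$ is a nonzero distance in $Z$. It therefore lies in one of at most $1+\log_2\Upsilon$ fixed intervals $[h,2h)$, and then $\rho(x_j,p)<10h$. Fix one such interval. A ball of radius $10h$ is covered by $\Lambda^5$ balls of radius $10h/32$, each of diameter less than $h$.

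- Consider the pairs with $H=\lambda(p)$, and fix $j$. By (G1), the points $p$ are at least $h$ apart. So there are at most $\Lambda^5$ of them.
- Consider the pairs with $H=r_j$, and fix $p$. A set of diameter less than $h$ contains $x_j$ for at most $k$ indices $j$ with $r_j\ge h$. So there are at most $\Lambda^5k$ such indices.

The average of the $\tau_j$ is thus at most
$$2k+(k+1)\Lambda^5(1+\log_2\Upsilon)\le4\Lambda^5k(1+\log_2\Upsilon).$$
Exchangeability concludes the proof. ∎

*Proof of Theorem 3.11(b).* On $\{1,2,\dots\}$, let $\rho(i,j)=2^{\max\{i,j\}}$ for $i\ne j$. A closed ball that is not a singleton equals some $\{1,\dots,m\}$ and has radius at least $2^m$. It is covered by the balls of half its radius centered at $1$ and at $m$. So the space is 2-doubling.

Take the uniform distribution on $\{1,\dots,n\}$. Suppose that $q=j$, that $j$ is absent from the training sample, and that some $i<j$ is present. Then $r=2^j$. For a training point $l\ne i$,
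$$|f(l)-\rho(l,i)|=\begin{cases}0&\text{if }l>j,\\ 2^j-2^{\max\{i,l\}}&\text{if }l<j.\end{cases}$$
Both values are less than $r$, so Lemma 3.8 forces the evaluation of a copy of $i$.

For fixed $i<j$, the probability that $j$ is absent and $i$ is present equals
$$\Bigl(1-\frac1n\Bigr)^n\Bigl(1-\Bigl(1-\frac1{n-1}\Bigr)^n\Bigr)\ge\frac{1-e^{-1}}4>\frac17.$$
Therefore $\mathbb E\tau\ge\frac1n\binom n2\cdot\frac17=\frac{n-1}{14}$. ∎

## Appendix C. Missing proofs of Section 4

*Proof of Theorem 4.1.* We first show that, for $s<t\le\tau$,
$$\bigl|f(y_s)-\rho(y_s,y_t)\bigr|\le(t-1)r.\tag{5}$$
If $\widehat r_{t-1}=r$, this holds because $i_t$ was a candidate. Otherwise a nearest neighbor $x^\star$ is unevaluated. It is a candidate, since $\widehat f_{t-1}(x^\star)\le r<\widehat r_{t-1}$. Each of the $t-1$ terms in its sum is at most $r$, and the sum at $y_t$ is no larger. This proves (5).

If $\tau\le3\kappa$, there is nothing more to prove. Otherwise, apply Lemma 3.4 to the first $3\kappa+1$ rounds, with $b=3\kappa r$. One of these rounds, say $s$, has $f(y_s)\le6\kappa r$. For every $t>s$,
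$$f(y_t)\le f(y_s)+\rho(y_s,y_t)\le2f(y_s)+\widehat f_{t-1}(y_t)\le3f(y_s)\le18\kappa r.$$
Here we used $\widehat f_{t-1}(y_t)<\widehat r_{t-1}\le f(y_s)$.

Only the at most $3\kappa$ rounds before $s$ can therefore have a value above $18\kappa r$. This proves the first claim, and Lemma B.1 gives the second. ∎

*Proof of Theorem 4.2.* If a nearest neighbor $x^\star$ was evaluated, the output is exact. Otherwise the stopping condition gives $\widehat r_\tau\le(1+\varepsilon)\widehat f_\tau(x^\star)\le(1+\varepsilon)r$.

The run is an initial segment of a run of Algorithm 1. By Lemmas 3.1 and 3.4 and Proposition A.1, at most $3\cdot29^d$ rounds have $f(y_t)>2r$.

For $s<t\le\tau$, the algorithm did not stop in round $t-1$, so
$$f(y_s)-\rho(y_s,y_t)\le\widehat f_{t-1}(y_t)<\frac{\widehat r_{t-1}}{1+\varepsilon}\le\frac{f(y_s)}{1+\varepsilon}.$$
Since $f(y_s)\ge r$, this gives $\rho(y_s,y_t)>h:=\varepsilon r/(1+\varepsilon)$.

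If $r=0$, at most one round has $f(y_t)\le2r$. If $r>0$, the balls of radius $h/2$ around the evaluated points with $f\le2r$ are disjoint and lie in $B(q,2r+h/2)$. Comparing volumes, there are at most $(1+4r/h)^d=(5+4/\varepsilon)^d$ of them. ∎
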